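# Essential spectrum and geometric ergodicity of componentwise Metropolis-Hastings chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Atchadé & Perron (2002) proved that a Harris ergodic Metropolis-Hastings chain whose accepted moves define a compact operator has a spectral gap if and only if its rejection probability is essentially bounded away from one. Their hypothesis excludes chains that update the state one block at a time. We extend the theorem to any number of blocks, assuming compactness only for products of accepted moves that involve every block. The essential spectrum is then the union, over the blocks, of the spectra of the chain killed when that block moves. Consequently, an ergodic random scan chain satisfying this condition is geometrically ergodic if and only if the time needed to move every block has an exponential moment in stationarity. We give two applications to the random scan. For independent proposals and a positive target density, geometric ergodicity is equivalent to uniform ergodicity off a null set. For symmetric random walk proposals with positive continuous densities, we characterize, in every dimension, the polynomials $V$ for which the chain with target $e^{-V}$ is geometrically ergodic.

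**AMS Classification:** 65C40, 60J22, 47A10.

**Keywords:** Metropolis-Hastings algorithm, Metropolis-within-Gibbs, Essential spectrum, Geometric ergodicity.

## 1 Introduction.

In high dimension, the Metropolis-Hastings (MH) algorithm is often run componentwise. The state is divided into $d$ blocks and each proposal changes one of them. As for any MH chain, one wants to know when convergence is geometric, since for reversible chains this gives a central limit theorem for all square integrable functions (Roberts & Rosenthal (1997)).

Roberts & Tweedie (1996) showed that geometric ergodicity requires $\text{ess-sup}(r)<1$, where $r$ is the rejection probability. Atchadé & Perron (2002, theorem 2.1) proved a converse. They wrote the MH operator as $M_r+U$, where $M_r$ is multiplication by $r$ and $U$ describes the accepted moves. If $U$ is compact, the essential spectrum is that of $M_r$, and a Harris ergodic chain with $\text{ess-sup}(r)<1$ has a spectral gap.

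Later work has relaxed compactness in several ways. Miclo (2015) proved that 1 is isolated in the spectrum of every ergodic, reversible, hyperbounded Markov operator. Wang (2014) replaced hyperboundedness by a necessary and sufficient condition on a tail norm. This norm is a supremum over the unit ball of $L^2$, and it is controlled by $r$ when, for instance, $U$ is hyperbounded. Hervé & Ledoux (2016) bounded the essential spectral radius for finite range proposals on the line. Kim & Rao (2026) gave drift conditions under which the gap of a reversible proposal is inherited. For a componentwise chain with $d\ge2$, however, $U$ is neither compact nor hyperbounded (remark 2.1), and $\text{ess-sup}(r)<1$ is no longer the right criterion (example 4.1).

The results we know for componentwise chains are mostly sufficient conditions and comparisons. They rest on the underlying Gibbs sampler (Roberts & Rosenthal (1997), Qin, Ju & Wang (2025)), on drift or minorization (Roberts & Rosenthal (1998), Fort et al. (2003), Johnson, Jones & Neath (2013)), or on log-concavity (Secchi & Zanella (2025)).

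Our main result, theorem 2.1, gives the exact essential spectrum and a necessary and sufficient condition for a gap. It assumes that products of accepted moves involving all the blocks are compact. For many proposals this holds whatever the target (lemma 2.1). Let $K$ be the operator of the chain, and $K_{-j}$ that of the chain killed when block $j$ moves. We prove that
$$\sigma_{ess}(K)=\sigma(K_{-1})\cup\dots\cup\sigma(K_{-d}).$$
The formula covers the non-reversible systematic scan as well as the random scan. For an ergodic random scan, it shows that geometric ergodicity can fail only if some block stays unchanged for too long. When $d=1$ we have $K_{-1}=M_r$, and we recover the theorem of Atchadé and Perron.

Weyl's theorem does not suffice for $d\geq 2$. We replace it by a resolvent expansion borrowed from many-body quantum mechanics, the Weinberg-van Winter equation. Our formula is an analogue of the Hunziker-van Winter-Zhislin theorem (Reed & Simon (1978), section XIII.5). Formulas of this type are also known for lattice Hamiltonians built from a multiplication operator and partial integral operators (Albeverio, Lakaev & Muminov (2004)).

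With independent proposals, a positive target density and the random scan, we show that a geometrically ergodic chain is uniformly ergodic off a null set. For one block this is due to Mengersen & Tweedie (1996).

For symmetric random walk proposals with positive continuous densities, we show that the compactness condition holds for every target $e^{-V}$ with $V$ a polynomial. The random scan then fails to be geometrically ergodic exactly when $V$ has a *trap*, a property of its translates that does not depend on the proposal densities. No convexity or curvature assumption is needed. Limits of translates of a polynomial have a similar use in the study of Witten Laplacians (Helffer & Nier (2005)).

Section 2 contains the main theorem. Independent proposals are treated in section 3, and random walk proposals in section 4.

## 2 Spectral Gap for the Componentwise Chain.

Let $[d]=\{1,\dots,d\}$ and $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_d$. Each $\mathcal S_i$ is a standard Borel space with a $\sigma$-finite non-atomic measure $\lambda_i$. The target $\pi$ has a density $w$ with respect to $\lambda=\lambda_1\otimes\dots\otimes\lambda_d$. For each $i$, let $q_i(x,\cdot)$ be a jointly measurable probability density with respect to $\lambda_i$. It may depend on the whole of $x$.

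**Algorithm 2.1.** *Update of block $i$ from the state $x$.*

*Draw $y_i$ from $q_i(x,\cdot)$, and let $y$ be $x$ with its $i$th block replaced by $y_i$. Move to $y$ with probability*
$$\alpha_i(x,y)=\min\left(1,\frac{w(y)q_i(y,x_i)}{w(x)q_i(x,y_i)}\right),$$
*taken to be 1 if the denominator vanishes. Otherwise stay at $x$.*

We use the same letter for a kernel and for its operator on the complex space $L^2(\pi)$. The update of block $i$ is $P_i=M_{r_i}+U_i$, where
$$U_if(x)=\int\alpha_i(x,y)q_i(x,y_i)f(y)\,\lambda_i(dy_i),\qquad r_i=1-U_i1,\qquad M_{r_i}f=r_if.$$
The operators $P_i$, $U_i$ and $M_{r_i}$ are self-adjoint, positivity preserving contractions.

A *scan* $K$ is a finite convex combination of finite products of the $P_i$. Its adjoint is the scan obtained by reversing each product. The main examples are the *systematic scan* $P_1\cdots P_d$ and the *random scan* $\sum_ip_iP_i$, where all $p_i>0$. The random scan is a reversible MH chain with rejection probability $r=\sum_ip_ir_i$.

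The chain $(X_n)$ with kernel $K$ is *ergodic* if $\|K^n(x,\cdot)-\pi\|_{var}\to0$ for $\pi$-a.e. $x$, where $\|\mu-\nu\|_{var}=\sup_B|\mu(B)-\nu(B)|$. If $w$ and all the $q_i$ are positive, the random scan is $\pi$-irreducible and aperiodic, hence ergodic (Tierney (1994), theorem 1).

Write $\rho(\cdot)$ for the spectral radius, and $K_0$ for the restriction of $K$ to functions of mean zero. The chain has a *spectral gap* if $\rho(K_0)<1$. For an ergodic reversible chain this is equivalent to geometric ergodicity in total variation (Roberts & Rosenthal (1997), Roberts & Tweedie (2001)). The essential spectrum $\sigma_{ess}(K)=\sigma_{ess}(K_0)$ is the set of $z\in\mathbb C$ such that $z-K$ is not Fredholm, that is, not invertible modulo compact operators.

For $I\subseteq[d]$, let $K_I$ be obtained from the expression defining $K$ by replacing $P_j$ with $M_{r_j}$ for every $j\notin I$. Put $K_{-j}=K_{[d]\setminus\{j\}}$. Let $T_j$ be the first iteration during which a proposal for block $j$ is accepted, and let $T=\max_jT_j$. Then
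$$K_I^nf(x)=E_x\left[f(X_n);\ T_j>n\text{ for all }j\notin I\right].\tag{1}$$

**Compactness Condition 2.1.** *Every product $U_{i_1}\cdots U_{i_k}$ with $\{i_1,\dots,i_k\}=[d]$ is compact on $L^2(\pi)$.*

We shall use the domination theorem of Dodds & Fremlin (1979): if $A$ and $B$ are operators on $L^2$, $0\le Af\le Bf$ for all $f\ge0$, and $B$ is compact, then $A$ is compact.

The next lemma is the blockwise form of lemma 2.1 of Atchadé & Perron (2002).

**Lemma 2.1.** *Suppose that $q_i(x,y_i)\le\bar q_i(x_i,y_i)$ for each $i$, where*
$$\iint\bar q_i(s,t)\,\bar q_i(t,s)\,\lambda_i(ds)\lambda_i(dt)<\infty.$$
*Then condition 2.1 holds for every target.*

*Proof.* The map $f\mapsto\sqrt w f$ identifies $L^2(\pi)$ with $L^2(\{w>0\},\lambda)$. It turns $U_i$ into integration over block $i$ against the kernel
$$\frac{\min\big(w(x)q_i(x,y_i),\,w(y)q_i(y,x_i)\big)}{\sqrt{w(x)w(y)}}\le\sqrt{\bar q_i(x_i,y_i)\,\bar q_i(y_i,x_i)}.$$
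The right side defines a Hilbert-Schmidt operator $G_i$ on $L^2(\lambda_i)$. A product in which each $U_i$ occurs $k_i\ge1$ times is therefore dominated by the compact operator $G_1^{k_1}\otimes\dots\otimes G_d^{k_d}$. □

Independent proposals satisfy this hypothesis. So do the Gaussian proposals $y_i\sim N(a_ix_i,\Sigma_i)$ with $|a_i|<1$.

We need two more lemmas. Neither uses condition 2.1. An *$I$-word* is a finite, possibly empty, product of factors chosen among $M_{r_1},\dots,M_{r_d}$ and the $U_i$ with $i\in I$. It is *complete* if every $U_i$ with $i\in I$ occurs in it.

**Lemma 2.2.** *Let $I\neq\emptyset$, and suppose that $z\notin\sigma(K_J)$ for every $J\subsetneq I$. Then*
$$\mathrm{Id}=D(z-K_I)+C,$$
*where $D$ is bounded and $C$ is a norm limit of linear combinations of complete $I$-words.*

*Proof.* The closed linear span $\mathcal A$ of the $I$-words is stable under products and adjoints. Let $J\subsetneq I$, $G=z-K_J$ and $R_J=G^{-1}$. We have $R_J=(G^*G)^{-1}G^*$, and $(G^*G)^{-1}$ is a norm limit of polynomials in $G^*G$. Hence $R_J\in\mathcal A$.

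Expand $K_I$ using $P_i=M_{r_i}+U_i$. The terms that contain no $U_i$ with $i\in I\setminus J$ add up to $K_J$. We can therefore write $K_I-K_J=\sum_{i\in I\setminus J}B_{J,i}$, where $B_{J,i}$ is a linear combination of $I$-words containing $U_i$. It follows that
$$\mathrm{Id}=R_J(z-K_I)+\sum_{i\in I\setminus J}R_JB_{J,i}.\tag{2}$$

We show by downward induction on $J\subseteq I$ that $\mathrm{Id}=D_J(z-K_I)+C_J$, with $C_J$ in the closed span of the $I$-words that contain every $U_i$, $i\in I\setminus J$. For $J=I$, take $D_I=0$ and $C_I=\mathrm{Id}$. For $J\subsetneq I$, multiply the $i$th term of the sum in (2) on the right by the identity obtained for $J\cup\{i\}$. This gives the claim with
$$D_J=R_J+\sum_{i\in I\setminus J}R_JB_{J,i}D_{J\cup\{i\}},\qquad C_J=\sum_{i\in I\setminus J}R_JB_{J,i}C_{J\cup\{i\}}.$$
The case $J=\emptyset$ is the lemma. □

**Lemma 2.3.** *If $J\subsetneq I$, then $\sigma(K_J)\subseteq\sigma_{ess}(K_I)$.*

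*Proof.* Adding one index at a time, we may assume that $I=J\cup\{j\}$. Take a sequence of independent symmetric signs $\varepsilon_n:\mathcal S_j\to\{-1,1\}$ under a probability measure equivalent to $\lambda_j$. This is possible because $\lambda_j$ is non-atomic. The sequence is orthonormal and uniformly bounded, so $\int\varepsilon_ng\,d\lambda_j\to0$ for all $g\in L^1(\lambda_j)$.

Let $\Theta_n$ be multiplication by $\varepsilon_n(x_j)$. It is a unitary involution that commutes with every $M_{r_i}$, and with $U_i$ for $i\ne j$. Let $f\in L^2(\pi)$. By Fubini's theorem, $\Theta_nf\to0$ weakly. Moreover $U_j\Theta_nf(x)\to0$ wherever $U_j|f|(x)<\infty$, and $|U_j\Theta_nf|\le U_j|f|$. Thus $\|U_j\Theta_nf\|\to0$. It follows that $\Theta_nP_j\Theta_n\to M_{r_j}$ strongly, and hence that $\Theta_nK_I\Theta_n\to K_J$ strongly.

Suppose that $z-K_I$ is Fredholm, and write $\mathrm{Id}=D(z-K_I)+C$ with $C$ compact. Then
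$$\|f\|=\|\Theta_nf\|\le\|D\|\,\|\Theta_n(z-K_I)\Theta_nf\|+\|C\Theta_nf\|\longrightarrow\|D\|\,\|(z-K_J)f\|.$$
So $z-K_J$ is bounded below. The same argument for the reversed scan shows that its adjoint is bounded below. Therefore $z\notin\sigma(K_J)$. □

We can now prove the main result.

**Theorem 2.1.** *Let $K$ be any scan.*

*i. We always have $\bigcup_{j}\sigma(K_{-j})\subseteq\sigma_{ess}(K)$. Under condition 2.1,*
$$\sigma_{ess}(K)=\bigcup_{j=1}^d\sigma(K_{-j}).$$

*ii. Suppose that condition 2.1 holds and that the chain is ergodic. Then it has a spectral gap if and only if $\rho(K_{-j})<1$ for every $j$.*

*iii. For the random scan,*
$$\max_j\rho(K_{-j})=\lim_{n\to\infty}\Pr\nolimits_\pi(T>n)^{1/n}.$$
*Under the assumptions of (ii), the random scan is therefore geometrically ergodic if and only if $E_\pi(e^{\epsilon T})<\infty$ for some $\epsilon>0$.*

*Proof.* (i) The first inclusion is lemma 2.3. Assume condition 2.1. A complete $[d]$-word is dominated by the product obtained by deleting its factors $M_{r_i}$, so it is compact.

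Let $z\notin\bigcup_j\sigma(K_{-j})$. By lemma 2.3, $z\notin\sigma(K_J)$ for every $J\subsetneq[d]$. Lemma 2.2 with $I=[d]$ then gives a left inverse of $z-K$ modulo compact operators. Applying it to $\bar z$ and $K^*$ and taking adjoints gives a right inverse. Hence $z-K$ is Fredholm.

(ii) By (i), $\rho(K_{-j})\le\rho(K_0)$, which proves necessity. Conversely, let $\rho_*=\max_j\rho(K_{-j})<1$. On the connected set $\{|z|>\rho_*\}$ the operator $z-K_0$ is Fredholm. Its index is zero there, because it is invertible for $|z|>1$. Any point of $\sigma(K_0)$ on the unit circle is thus an eigenvalue.

Ergodicity gives $\|K^nf-\pi(f)\|\to0$ for bounded $f$, and then for all $f\in L^2(\pi)$ by density. So $K_0$ has no eigenvalue of modulus one. The compact set $\sigma(K_0)$ therefore lies in the open unit disc.

(iii) Put $S=K_{-j}$, which is self-adjoint and positivity preserving. By (1),
$$t_n:=\Pr\nolimits_\pi(T_j>n)=\langle1,S^n1\rangle\le\|S\|^n.$$
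Let $f$ be bounded with $\|f\|=1$. Jensen's inequality for the spectral measure of $f$ gives
$$\|Sf\|^{2n}\le\|S^nf\|^2\le\|f\|_\infty^2\|S^n1\|^2=\|f\|_\infty^2\,t_{2n}.$$
Bounded functions are dense and $(t_n)$ is nonincreasing, so $t_n^{1/n}\to\|S\|=\rho(S)$. We conclude by noting that
$$\max_j\Pr\nolimits_\pi(T_j>n)\le\Pr\nolimits_\pi(T>n)\le\sum_j\Pr\nolimits_\pi(T_j>n).\qquad\square$$

The following consequence requires no assumption on the Gibbs sampler of $\pi$.

**Corollary 2.1.** *Suppose that condition 2.1 holds and that $\text{ess-sup}(r_j)<1$ for every $j$. Then the random scan and the systematic scan each have a spectral gap, provided that they are ergodic.*

*Proof.* For the random scan, $\|K_{-j}\|\le1-p_j+p_j\,\text{ess-sup}(r_j)$. For the systematic scan, $\|K_{-j}\|\le\text{ess-sup}(r_j)$. □

**Remark 2.1.**

1. For $d=1$ and $K=P_1$, condition 2.1 says that $U_1$ is compact, and $\rho(K_{-1})=\text{ess-sup}(r)$. Part (ii) is then theorem 2.1 of Atchadé & Perron (2002). In this case non-atomicity is used only for necessity, which they quote from Roberts & Tweedie (1996).

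2. For $d\ge2$, the operator $U=\sum_ip_iU_i$ is never compact unless it is zero. Indeed, suppose that $U_i\ne0$ and let $j\neq i$. Partition $\mathcal S$ into $n$ sets of $\pi$-measure $1/n$ that depend only on $x_j$. For one of them, the normalized indicator $f_n$ satisfies $\langle f_n,Uf_n\rangle\ge p_i\,\pi(1-r_i)>0$. But $f_n\to0$ weakly in $L^2(\pi)$, and in norm in $L^p(\pi)$ for $p<2$. So $U$ is neither compact nor bounded from $L^2(\pi)$ into any $L^{p}(\pi)$ with $p>2$.

3. The theorem does not locate the isolated eigenvalues. It decides whether a gap exists, but gives only an upper bound on its size.

## 3 The Chain with Independent Proposals.

In this section each $\lambda_i$ is a probability measure and $q_i\equiv1$, so that block $i$ is proposed from $\lambda_i$. We assume that $0<w<\infty$ and that $K$ is the random scan. The chain is ergodic, and condition 2.1 holds by lemma 2.1. The criterion now takes the same form as for one block: a probability of not moving must stay away from one.

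**Theorem 3.1.** *In this setting, the following are equivalent.*

*i. The chain has a spectral gap.*

*ii. $\text{ess-sup}_x\Pr_x(T>n)<1$ for some $n$.*

*iii. $\text{ess-sup}_x\|K^n(x,\cdot)-\pi\|_{var}\to0$ as $n\to\infty$.*

*Proof.* Let $\Pi_I$ denote integration of the blocks in $I$ against $\lambda_I=\bigotimes_{i\in I}\lambda_i$. Expand the $m$th power of
$$K_I=\sum_ip_iM_{r_i}+\sum_{i\in I}p_iU_i$$
as $K_I^m=A_m+C_m$, where $C_m$ collects the complete $I$-words. The coefficients of the expansion add up to at most $2^m$. For $0\le s\le1$ we have $\min(1,t)\le t^s$, so $w^sU_if\le\Pi_{\{i\}}(w^sf)$ for $f\ge0$. Consequently
$$w^sC_mf\le2^m\,\Pi_I(w^sf)\quad(f\ge0),\qquad A_m1\le\sum_{i\in I}K^m_{I\setminus\{i\}}1.\tag{3}$$

*(i) implies (ii).* By lemma 2.3, $\|K_I\|<1$ for all $I\subsetneq[d]$. We prove by induction on $|I|$ that $\|K_I^n1\|_\infty\to0$ for these $I$. This is enough, since $\Pr_x(T>n)\le\sum_jK_{-j}^n1(x)$. The claim is clear for $K_\emptyset=M_r$.

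Let $I\ne\emptyset$ and $\tau=\min_{j\notin I}T_j$. By (3) and the induction hypothesis, there is $m$ such that $A_m1\le1/8$ a.e. Put $\delta=2^{-m-3}$, choose $l$ with $\|K_I\|^l\le\delta$, and let $n=m+l$. We show that until time $\tau$ the chain tends to climb through the quantiles of $w$.

If $B\subseteq\mathcal S$ depends only on the blocks outside $I$, multiplication by $1_B$ commutes with $K_I$. Hence
$$\int_Bw^{1/2}K_I^lw^{-1/2}\,d\lambda=\big\langle1_Bw^{-1/2},K_I^l(1_Bw^{-1/2})\big\rangle\le\delta\,\lambda(B).$$
This shows that $\Pi_I(w^{1/2}K_I^lw^{-1/2})\le\delta$ a.e. Using $K_I^n=(A_m+C_m)K_I^l$ and (3) with $s=1/2$, we get for a.e. $x$
$$\Pr\nolimits_x\big(\tau>n,\ w(X_n)\le w(x)\big)\le A_m1(x)+w(x)^{1/2}\,C_mK_I^lw^{-1/2}(x)\le\tfrac18+2^m\delta=\tfrac14.\tag{4}$$

Define
$$F(x)=\lambda_I\{u:\ w(u,x_{I^c})\le w(x)\},$$
$$B_x=\{y:\ y_{I^c}=x_{I^c},\ w(y)>w(x),\ F(y)<F(x)+\delta\}.$$
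On the fibre $\{y_{I^c}=x_{I^c}\}$, the set $\{F<F(x)+\delta\}$ has $\lambda_I$-measure at most $F(x)+\delta$. It contains $\{w\le w(x)\}$, which has measure $F(x)$. So $\lambda_I(B_x)\le\delta$. Using $K_I^n=K_I^l(A_m+C_m)$ and (3) with $s=0$, we get for a.e. $x$
$$\Pr\nolimits_x(\tau>n,\ X_n\in B_x)\le K_I^lA_m1(x)+2^m\delta\le\tfrac14.\tag{5}$$

By (4) and (5), with probability at least $1/2$ either $\tau\le n$ or $F(X_n)\ge F(x)+\delta$. Since $\pi$ is invariant, the chain started from a.e. $x$ almost surely avoids the exceptional null set, so this statement can be iterated. Let $k=1+1/\delta$. As $0\le F\le1$, the second alternative cannot occur $k$ times in a row. Thus $\Pr_x(\tau\le kn)\ge2^{-k}$ for a.e. $x$, that is, $\|K_I^{kn}1\|_\infty\le1-2^{-k}$. Submultiplicativity completes the induction.

*(ii) implies (i) and (iii).* By the Markov property, $\text{ess-sup}_x\Pr_x(T>m)$ decreases geometrically in $m$. Theorem 2.1 gives (i). Let $v_n(x)=\|K^n(x,\cdot)-\pi\|_{var}$. For $I=[d]$ we have $A_m1(x)=\Pr_x(T>m)$, so (3) gives
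$$v_{m+n}(x)\le K^mv_n(x)\le\Pr\nolimits_x(T>m)+2^m\int v_n\,d\lambda.$$
The integral tends to zero by ergodicity. Taking $m$ large and then $n$ large proves (iii), since $\text{ess-sup}(v_n)$ is nonincreasing.

*(iii) implies (ii).* On $\{T>n\}$, the state $X_n$ shares a block with the starting point $x$. The set of such states is $\pi$-null, so $\Pr_x(T>n)\le v_n(x)$. □

Taking $I=[d]$, $s=1$ and $f=1$ in (3) gives $w(x)\Pr_x(T\le m)\le2^m$. Thus, for any number of blocks, geometric ergodicity forces the weight $w$ to be essentially bounded.

## 4 Geometric Ergodicity of the Componentwise Random Walk Algorithm.

### 4.1 Targets with a polynomial potential.

Now let each $\mathcal S_i$ be a Euclidean space with Lebesgue measure, and let $K$ be the random scan. We assume that:

- $q_i(x,y_i)=\varphi_i(y_i-x_i)$, where $\varphi_i$ is an even, continuous, strictly positive density;
- $w=e^{-V}$ is a probability density, where $V$ is a real polynomial.

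The chain is ergodic. Let $\mathcal S_I$ be the subspace of vectors whose blocks outside $I$ vanish, and identify $\mathcal S_i$ with $\mathcal S_{\{i\}}$. The space $\mathcal S_\emptyset=\{0\}$ carries the unit mass. Put $V_x(u)=V(x+u)-V(x)$. Then
$$1-r_j(x)=\int_{\mathcal S_j}\min\big(1,e^{-V_x(z)}\big)\varphi_j(z)\,dz,\tag{6}$$
which is continuous in $x$.

**Definition 4.1.** *Let $I\subsetneq[d]$, possibly empty. A trap of type $I$ is a sequence $(x_n)$ in $\mathcal S$ such that:*

*a. on $\mathcal S_I$, the functions $V_{x_n}$ converge pointwise to a polynomial $W$ that is bounded below;*

*b. for each $j\notin I$, $V_{x_n}\to+\infty$ almost everywhere on $\mathcal S_{I\cup\{j\}}$.*

In a trap, the blocks in $I$ can move but cannot descend indefinitely, and the other blocks stay frozen wherever the former go. Since degrees are bounded, the convergence in (a) is locally uniform.

**Theorem 4.1.** *Under the assumptions of this section, condition 2.1 holds, and the chain is geometrically ergodic if and only if $V$ has no trap.*

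For $I\ne\emptyset$, let $N_I(x)=\sum_\alpha|\partial^\alpha V(x)|$. The sum runs over the nonzero multi-indices that involve only variables of the blocks in $I$. In operator products, an indicator stands for multiplication by that indicator.

**Lemma 4.1.**

*1. If $A$ is a complete $I$-word, then $\|A\,1_{\{N_I>L\}}\|$ and $\|1_{\{N_I>L\}}A\|$ tend to $0$ as $L\to\infty$.*

*2. $N_{[d]}(x)\to\infty$ as $|x|\to\infty$.*

*3. Condition 2.1 holds.*

*Proof.* 1. By taking adjoints and by domination, it is enough to treat $1_{\{N_I>L\}}A$ with $A=U_{i_1}\cdots U_{i_k}$. Transport the operators to $L^2(dx)$ by $f\mapsto\sqrt wf$. Then $U_i$ becomes
$$f\mapsto\int_{\mathcal S_i}e^{-|V_x(z)|/2}f(x+z)\varphi_i(z)\,dz.$$
Let $Z$ be a sum of independent increments with densities $\varphi_{i_1},\dots,\varphi_{i_k}$. Because the word is complete, $Z$ has a density on $\mathcal S_I$. The triangle inequality in the exponent gives
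$$|Af(x)|\le E\big[e^{-|V_x(Z)|/2}\,|f(x+Z)|\big].\tag{7}$$
By the Cauchy-Schwarz inequality,
$$\|1_{\{N_I>L\}}A\|^2\le\sup_{N_I(x)>L}E\,e^{-|V_x(Z)|}.$$
Suppose that $N_I(x_n)\to\infty$. Along a subsequence, $V_{x_n}/N_I(x_n)$ converges on $\mathcal S_I$ to a nonzero polynomial. The zero set of this polynomial is null, so $|V_{x_n}(Z)|\to\infty$ almost surely along the subsequence. By dominated convergence, the supremum tends to zero.

2. This is a classical fact about polynomials (compare Hörmander (1983), section 10.2), and we include the argument. Suppose that $|x_n|\to\infty$ while $N_{[d]}(x_n)$ stays bounded. Let $\mathcal V_k$ consist of the polynomials of degree at most $k$ in the span of the $\partial^\alpha V$, $\alpha\ne0$. All of them are bounded along $(x_n)$. Put
$$H_k=\{v:\ \partial_vg=0\text{ for all }g\in\mathcal V_k\}.$$

We claim that the distance from $x_n$ to $H_k$ is bounded in $n$. This is true for $H_0=\mathcal S$. Assume that $x_n=y_n+b_n$, with $y_n\in H_k$ and $(b_n)$ bounded. For $g\in\mathcal V_{k+1}$ and $y\in H_k$ we have $\nabla\partial_yg=\partial_y\nabla g=0$. So $\partial_yg$ is a constant $\ell_g(y)$, linear in $y$. Then $\ell_g(y_n)=g(x_n)-g(b_n)$ is bounded. Since $H_{k+1}$ is the common kernel of the $\ell_g$ in $H_k$, the claim follows for $k+1$.

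Taking $k=\deg V$, we find $v\ne0$ with $\partial_v\nabla V=0$. Thus $V$ is affine on every line parallel to $v$. This contradicts $\int e^{-V}<\infty$.

3. Let $I=[d]$. By (7), $1_{\{|x|\le R\}}A$ is dominated by $1_{\{|x|\le R\}}$ times convolution with an integrable function. The latter operator is compact: approximating the function in $L^1$ by bounded functions of compact support approximates the operator in norm by Hilbert-Schmidt operators. By parts 1 and 2, $\|1_{\{|x|>R\}}A\|\to0$ as $R\to\infty$. Hence $A$ is compact. □

*Proof of theorem 4.1.* By lemma 4.1, theorem 2.1 and lemma 2.3, there is no spectral gap if and only if $\|K_I\|=1$ for some $I\subsetneq[d]$. For real $f$,
$$\mathcal E_I(f):=\langle f,(\mathrm{Id}-K_I)f\rangle=\int e_f(x)\,dx,$$
where
$$e_f(x)=\sum_{i\in I}\frac{p_i}2\int_{\mathcal S_i}\big(f(x+z)-f(x)\big)^2\min\big(w(x),w(x+z)\big)\varphi_i(z)\,dz+\sum_{j\notin I}p_j\big(1-r_j(x)\big)f(x)^2w(x).$$
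As $K_I$ is self-adjoint and positivity preserving, $1-\|K_I\|$ is the infimum of $\mathcal E_I(f)$ over $f\ge0$ with $\|f\|=1$.

*Step 1: a trap of type $I$ forces $\|K_I\|=1$.* For a polynomial $G$ and a function $g$ on $\mathcal S_I$, put
$$\mathcal D_G(g)=\sum_{i\in I}\frac{p_i}2\int_{\mathcal S_I}\int_{\mathcal S_i}\big(g(u+z)-g(u)\big)^2\min\big(e^{-G(u)},e^{-G(u+z)}\big)\varphi_i(z)\,dz\,du.$$
This is a bounded quadratic form on $L^2(e^{-G}du)$.

Let $(x_n)$ be a trap with limit $W$, and let $\epsilon>0$. Since $W$ is bounded below, $g_s(u)=e^{-s|u|}$ belongs to $L^2(e^{-W}du)$ for $s>0$. Moreover
$$\big(g_s(u+z)-g_s(u)\big)^2\le\big(g_s(u)^2+g_s(u+z)^2\big)\min(1,s|z|)^2.$$
Hence $\mathcal D_W(g_s)<\epsilon\int g_s^2e^{-W}$ for small $s$. Truncating $g_s$, we obtain a bounded $g\ge0$ of compact support with $\mathcal D_W(g)<\epsilon\int g^2e^{-W}$. Define
$$\Delta(x)=\mathcal D_{V_x}(g)+\int_{\mathcal S_I}\Big(\sum_{j\notin I}p_j\big(1-r_j(x+u)\big)-\epsilon\Big)g(u)^2e^{-V_x(u)}\,du.$$
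By (6) and the definition of a trap, $r_j(x_n+u)\to1$ for a.e. $u\in\mathcal S_I$ and all $j\notin I$. As long as $V_x$ stays bounded on the support of $g$, the integrands in $\mathcal D_{V_x}(g)$ are at most a constant times $(g(u)^2+g(u+z)^2)\varphi_i(z)$. Dominated convergence therefore shows that $\Delta$ is continuous and that $\Delta(x_n)<0$ for some $n$.

Fix such an $n$ and a small ball $B\subset\mathcal S_{I^c}$ about the origin on which $\Delta(x_n+\cdot)<0$. Set $f(x_n+u+y)=g(u)1_B(y)$ for $u\in\mathcal S_I$ and $y\in\mathcal S_{I^c}$. Then
$$\mathcal E_I(f)-\epsilon\|f\|^2=\int_Bw(x_n+y)\,\Delta(x_n+y)\,dy<0.$$
Since $\epsilon$ is arbitrary, $\|K_I\|=1$.

*Step 2: localizing approximate eigenfunctions.* Suppose now that there is no gap. Choose $I\subsetneq[d]$, minimal for inclusion, such that $\|K_I\|=1$.

If $I=\emptyset$, then $\sup r=1$, so there are points $x_n$ with $r_j(x_n)\to1$ for every $j$. By (6), a subsequence is a trap of type $\emptyset$.

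Assume from now on that $I\ne\emptyset$. Take $f_n\ge0$ with $\|f_n\|=1$ and $\mathcal E_I(f_n)\le1/n$. Since $0\le\mathrm{Id}-K_I\le2$ as quadratic forms, $\|(\mathrm{Id}-K_I)f_n\|\to0$. By minimality, lemma 2.2 applies with $z=1$ and gives $\|f_n-Cf_n\|\to0$. By part 1 of lemma 4.1 and norm approximation, $\|C1_{\{N_I>L\}}\|\le1/2$ for some $L$. Therefore
$$1-o(1)\le\|Cf_n\|\le\|C\|\,\|f_n1_{\{N_I\le L\}}\|+\tfrac12.$$
So there is $c>0$ such that, for all large $n$,
$$\int_{\{N_I\le L\}}f_n^2w\,dx\ge c.\tag{8}$$

*Step 3: choosing the points.* Let $\nu=\dim\mathcal S_I$. Let $\Lambda$ be the integer lattice of $\mathcal S_I$, and $\Gamma=[0,1)^\nu$ its unit cube. Give $\Xi=\Lambda+\mathcal S_{I^c}$ the product of counting measure and Lebesgue measure. For $\xi\in\Xi$, put
$$\mu_n(\xi)=\int_\Gamma(f_n^2w)(\xi+u)\,du,\qquad b_n(\xi)=\mu_n(\xi)+n\int_\Gamma e_{f_n}(\xi+u)\,du.$$
Then $\int_\Xi b_n\le2$. By Taylor's formula, there is $L'$ such that $N_I(\xi)\le L'$ whenever $N_I\le L$ at some point of $\xi+\Gamma$. So (8) gives $\int_{\Xi\cap\{N_I\le L'\}}\mu_n\ge c$.

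Let $\beta$ be the probability on $\Lambda$ with $\beta(l)$ proportional to $(1+|l|)^{-\nu-1}$. The function $\xi\mapsto\sum_l\beta(l)b_n(\xi+l)$ has integral at most 2. Comparing the two integrals, we find $x_n\in\Xi$ such that
$$N_I(x_n)\le L',\qquad0<\mu_n(x_n)<\infty,\qquad\sum_{l\in\Lambda}\beta(l)\,b_n(x_n+l)\le\frac3c\,\mu_n(x_n).$$
The restrictions of the $V_{x_n}$ to $\mathcal S_I$ have bounded coefficients. Passing to a subsequence, we may assume that they converge locally uniformly to a polynomial $W$.

Put $g_n(u)=f_n(x_n+u)\big(w(x_n)/\mu_n(x_n)\big)^{1/2}$ for $u\in\mathcal S_I$. For every $l\in\Lambda$,
$$\int_\Gamma g_n^2e^{-V_{x_n}}=1,\qquad\int_{l+\Gamma}g_n^2e^{-V_{x_n}}\le\frac3{c\beta(l)},\qquad\int_{l+\Gamma}\frac{e_{f_n}(x_n+u)}{\mu_n(x_n)}\,du\le\frac3{cn\beta(l)}.\tag{9}$$

*Step 4: a subsequence of $(x_n)$ is a trap.* Fix a box $B=[-R,R]^\nu$ with $R\ge1$. On $B$, the functions $e^{-V_{x_n}}$ are bounded above and away from zero, uniformly in $n$. Each $\varphi_i$ is bounded away from zero on bounded sets. The last inequality of (9) thus gives, for $i\in I$ and $j\notin I$,
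$$\int_B\int_{\{z\in\mathcal S_i:\,u+z\in B\}}\big(g_n(u+z)-g_n(u)\big)^2dz\,du\to0,\qquad\int_B\big(1-r_j(x_n+u)\big)g_n(u)^2\,du\to0.\tag{10}$$

The Efron-Stein inequality states that $\mathrm{Var}\,g(Y)\le\frac12\sum_iE\big(g(Y)-g(Y^{(i)})\big)^2$ when $Y$ has independent blocks and $Y^{(i)}$ is $Y$ with block $i$ resampled (Boucheron, Lugosi & Massart (2013), theorem 3.1). Take $Y$ uniform on $B$. The first limit in (10) shows that $\mathrm{Var}\,g_n(Y)\to0$. Since $g_n\ge0$, the equality in (9) then implies that
$$g_n\to\gamma:=\Big(\int_\Gamma e^{-W}\Big)^{-1/2}>0\quad\text{in }L^2(B).$$
This holds for every $R$.

The second limit in (10) now gives $\int_B(1-r_j(x_n+u))\,du\to0$ for every $R$. By (6) and a diagonal extraction,
$$V(x_n+u+z)-V(x_n+u)\to+\infty$$
along a subsequence, for a.e. $(u,z)\in\mathcal S_I\times\mathcal S_j$ and all $j\notin I$. As $V_{x_n}(u)$ converges, this is property (b).

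It remains to show that $W$ is bounded below. Passing to the limit in (9) gives
$$\gamma^2\int_{l+\Gamma}e^{-W}\le\frac3{c\beta(l)}.$$
So the integral of $e^{-W}$ over the unit ball about $u$ grows at most polynomially in $|u|$. Since $\nabla W$ is a polynomial, $W\le W(u)+1$ on a ball about $u$ whose radius is a fixed negative power of $2+|u|$. Together these facts give $-W(u)\le c'\log(2+|u|)$ for some constant $c'$.

The function $h(t)=\max_{|u|\le t}(-W(u))$ is nonnegative, nondecreasing and, by the Tarski-Seidenberg theorem, semialgebraic. A semialgebraic function of one variable either vanishes for large $t$ or is asymptotic to $at^b$ with $a\ne0$ and $b$ rational (Hörmander (1983), appendix A.2). Since $h(t)=O(\log t)$, it is bounded. This is property (a). □

### 4.2 Two examples.

We take two scalar blocks $x$ and $y$, and omit the additive constant that normalizes $V$. The examples show that the criterion of theorem 2.1 cannot be replaced by a bound on $r$, nor by a bound on each $r_j$.

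**Example 4.1.** *The condition $\sup r<1$ is not sufficient, even for light tails.* Let
$$V(x,y)=x^2(9x^2y^2-20xy+12)+y^2\ \ge\ \tfrac89x^2+y^2.$$
With $s=xy$, we have
$$\partial_xV=x(36s^2-60s+24),\quad\partial_x^2V=108s^2-120s+24,\quad\partial_x^3V=y(216s-120),\quad\partial_x^4V=216y^2.$$
Along the points $(n,1/n)$, these formulas give $V(n+u,1/n)-V(n,1/n)\to6u^2$. For $z\ne0$,
$$V(n+u,1/n+z)-V(n,1/n)\sim9n^4z^2.$$
This is a trap of type $\{1\}$, so the chain is not geometrically ergodic.

We now check that $\sup r<1$. Otherwise, by (6), there would be a trap $(x_n,y_n)$ of type $\emptyset$. We have
$$V(x,y+z)-V(x,y)=(9x^4+1)\big(z^2+2z(y-y^*(x))\big),\qquad y^*(x)=\frac{10x^3}{9x^4+1}.$$
For this to tend to $+\infty$ for a.e. $z$, we need $y_n-y^*(x_n)\to0$ and $|x_n|\to\infty$. Hence $y_n\to0$.

Let $s_n=x_ny_n$ and $h_n(u)=V(x_n+u,y_n)-V(x_n,y_n)$. If $s_n$ is bounded along a subsequence, then so is $h_n(u)+h_n(-u)$. If $|s_n|\to\infty$, then $|\partial_xV|\sim36|x_n|s_n^2$ dominates the higher derivatives, so $h_n(u)$ and $h_n(-u)$ eventually have opposite signs for each $u\neq0$. In both cases $h_n$ cannot tend to $+\infty$ almost everywhere, a contradiction.

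**Example 4.2.** *The conditions $\text{ess-sup}(r_j)<1$ are not necessary.* Let $V=x^2+x^2y^2+y^2$, a standard test case (compare Roberts & Tweedie (1996) and Fort et al. (2003)). By (6), $r_2(n,0)\to1$. By continuity and symmetry, $\text{ess-sup}(r_1)=\text{ess-sup}(r_2)=1$.

Any trap is unbounded because of (b). By symmetry and extraction, we may suppose that $x_n\to+\infty$. Then, for $u<0$,
$$V(x_n+u,y_n)-V(x_n,y_n)=(1+y_n^2)(2x_nu+u^2)\to-\infty.$$
This rules out the types $\emptyset$ and $\{1\}$. The type $\{2\}$ is ruled out because $\partial_y^2V=2(1+x_n^2)$ is unbounded. So there is no trap, and the chain is geometrically ergodic.
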